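\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tth}{\tilde\theta}

\title{Variance Reduction for Zeroth-Order Hard-Thresholding without System Error: Paying for the Support Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) hard-thresholding minimizes an average of $n$ functions on $\R^d$ under an $\ell_0$ constraint, using function values only. Yuan, de Vazelhes, Gu and Xiong combined it with variance reduction and proved linear convergence up to a system error. To compete with a $k^*$-sparse vector $\theta^*$ at restricted condition number $\kappa$, their conditions require both the sparsity and the number of random directions per step to be of order $\kappa^2k^*$. Under the same restricted convexity and smoothness assumptions, we remove the system error, use one direction per step, and reduce the sparsity to $O(\kappa k^*)$. Our method reaches accuracy $\eps$ with $O(k^*(n+n^{3/4}\sqrt\kappa)\log(1/\eps))$ function values, plus a one-time cost that does not depend on $\eps$. For convex components, $n^{3/4}\sqrt\kappa$ becomes $\sqrt{n\kappa}$. These are the rates of accelerated methods that are told the support. We also prove a lower bound for all randomized algorithms, which in high dimension matches the main part of the one-time cost up to logarithms.
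\end{abstract}

\section{Introduction}
Sparsity constraints make high-dimensional models cheaper to store and easier to estimate. This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)\qquad\text{s.t.}\quad\|\theta\|_0\le k .
\end{equation}
Because \eqref{eq:problem} is NP-hard, one asks for a $k$-sparse point that is as good as a $k^*$-sparse vector $\theta^*$, where $k^*<k$.

When gradients are available, iterative hard-thresholding achieves this with $k=O(\kappa^2k^*)$, where $\kappa$ is the restricted condition number \cite{jain}. A variance-reduced version appears in \cite{li}. Modified thresholding steps need only $k=O(\kappa k^*)$ \cite{liubarber,axiotis}. Under a small-set expansion hypothesis, no polynomial-time method can lower the exponent of $\kappa$ further \cite{lin}.

In black-box applications an algorithm sees only values $f_i(\theta)$. We call each such value a \emph{query}. The first ZO hard-thresholding method was SZOHT \cite{szoht}. Yuan et al.\ \cite{yuan} added variance reduction, obtaining $p$M-SZHT and VR-SZHT. All three converge linearly, but only up to a system error that depends on the gradients $\nabla f_i(\theta^*)$. HZO-HT \cite{hzo} has no such error. However, its number of directions grows geometrically, so its query count is polynomial in $1/\eps$. For strongly convex composite problems, exact linear convergence is known \cite{di,zivr,aivr}, but there the dimension $d$ multiplies $\log(1/\eps)$. This leaves a question: can a ZO method for \eqref{eq:problem} converge linearly, with no system error, as fast as if it knew the support?

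We show that it can, after a one-time cost. Let $\nu$ be the restricted convexity constant, and put
\begin{equation}\label{eq:deps}
G=\|\nabla\F(\theta^*)\|_2,\qquad
d_\eps=\min\Big\{d,\ k^*\Big(\kappa^2+\frac{G^2}{\nu\eps}\Big)\Big\},\qquad
W=n+n^{3/4}\sqrt\kappa .
\end{equation}
If every $f_i$ is convex on every $k^*$-dimensional coordinate subspace, we may take $W=n+\sqrt{n\kappa}$ instead. Table~\ref{tab} compares the bounds. There are three contributions.
\begin{enumerate}
\item \textbf{No system error, with one direction per step.} Each epoch of our basic method either halves a bound on the distance to $\theta^*$, or finds an $O(\kappa k^*)$-sparse point at least as good as $\theta^*$. An epoch costs $\tilde O(nd_\eps+\kappa^2k^*)$ queries, so $d$ is never multiplied by $\kappa$ (Theorems~\ref{thm:epoch} and~\ref{thm:basic}).
\item \textbf{The known-support rate.} A lazy variant reduces the coefficient of $\log(1/\eps)$ to $O(k^*W)$, with no logarithmic factor. It needs no condition on $\nabla\F(\theta^*)$ or on the smallest entry of $\theta^*$ (Theorem~\ref{thm:lazy}).
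\item \textbf{A lower bound.} In high dimension, every randomized algorithm needs $\tilde\Omega(nd_\eps)$ queries, even with exact function values (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Guarantees up to constants and logarithmic factors. ZO-AIVR assumes convex components and a strongly convex regularizer, and has no $\ell_0$ guarantee. The VR-SZHT row is derived in Section~\ref{sec:revisit}.}\label{tab}
\begin{tabular}{lccl}
\toprule
Method & $k/k^*$ & System error & Queries\\
\midrule
SZOHT \cite{szoht} & $\kappa^4$ & yes & $k\kappa^2\log(1/\eps)$\\
VR-SZHT \cite{yuan} & $\kappa^2$ & yes & $(n+\kappa)\kappa^2k^*\log(1/\eps)$\\
HZO-HT \cite{hzo} & $\kappa^2$ & no & polynomial in $1/\eps$\\
ZO-AIVR \cite{aivr} & -- & no & $d(n+\sqrt{n\kappa})\log(1/\eps)$\\
\midrule
Theorem~\ref{thm:basic} & $\kappa$ & no & $(nd_\eps+\kappa^2k^*)\log(1/\eps)$\\
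Theorem~\ref{thm:lazy} & $\kappa$ & no & $k^*W\log(1/\eps)+nd_\eps+n\kappa^2k^*+(n+\kappa^2)(k^*)^2$\\
Theorem~\ref{thm:lower} (lower bound) & $\kappa$ & no & $nd_\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm. The vector $\theta_S$ agrees with $\theta$ on $S$ and is zero elsewhere, and $\R^S$ is the space of vectors supported on $S$. The operator $\mathcal H_{k^*}$ keeps the $k^*$ entries of largest magnitude. All $f_i$ are differentiable. Our two assumptions are those of \cite{yuan}, where $\nu$ and $L$ are denoted $\rho_s^-$ and $\rho_s^+$.

\begin{assumption}[Restricted strong convexity, RSC]\label{as:rsc}
Whenever $\|\theta-\theta'\|_0\le s$,
\[\F(\theta)\ge\F(\theta')+\ip{\nabla\F(\theta')}{\theta-\theta'}+\tfrac\nu2\|\theta-\theta'\|^2 .\]
\end{assumption}
\begin{assumption}[Restricted strong smoothness, RSS]\label{as:rss}
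Whenever $\|\theta-\theta'\|_0\le s$ and $i\in[n]$,
\[\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le L\|\theta-\theta'\| .\]
\end{assumption}

Let $\kappa=L/\nu$, $d\ge3$ and $1\le k^*\le d$. For the upper bounds we take
\[
s\ge2^{18}\kappa k^*,\qquad K=\lceil2^{15}\kappa k^*\rceil,\qquad k=k^*+K .
\]
The integer $s$ may exceed $d$, in which case the assumptions are global. The comparator $\theta^*$ is any vector with $\|\theta^*\|_0\le k^*$ and $\|\theta^*\|\le R$. Given an accuracy $0<\eps\le\nu R^2$ and a failure probability $\delta\in(0,1)$, set
\[
T_\eps=\ln(e\nu R^2/\eps),\qquad \ell=\lceil\log_2(C_0\kappa d\,T_\eps/\delta)\rceil,
\]
where $C_0\ge24$ is a large absolute constant. The algorithms know $L,\nu,k^*,R,\eps,\delta$, but not $G$. The notation $O(\cdot)$ hides only absolute constants, which we have not tried to optimize.

\subsection{ZO Estimate}
A \emph{sign vector} is a uniformly random element of $\{-1,1\}^d$. For a sign vector or coordinate vector $u$, let
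\[
D_uf(\theta)=\frac{f(\theta+\mu u)-f(\theta)}{\mu}.
\]
A routine working at radius $r$ uses the smoothing radius $\mu=2^{-16}r/(\kappa d^2)$. With $24\ell$ independent sign vectors $u_t$, and hence $O(n\ell)$ queries, we form
\[
\widehat\Gamma(\theta,r)=2\Big(\frac1{24\ell}\sum_{t=1}^{24\ell}\big(D_{u_t}\F(\theta)\big)^2\Big)^{1/2}+\frac{\nu r}8 .
\]
By Lemma~\ref{lem:fd} in Appendix~\ref{app:prelim}, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:norm}
\|\nabla\F(\theta)\|\le\widehat\Gamma(\theta,r)\le3\|\nabla\F(\theta)\|+\nu r/4 .
\end{equation}

\subsection{Revisit of VR-SZHT}\label{sec:revisit}
VR-SZHT takes SVRG steps \cite{svrg} built from $q$ random directions of support size $s_2$, and thresholds after every step. Theorems 2 and 3 of \cite{yuan} contain additive errors proportional to $\E_i\|\nabla f_i(\theta^*)\|_\infty^2$. These remain even when $\theta^*$ minimizes $\F$ over all of $\R^d$.

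The contraction condition for VR-SZHT, stated in the appendix of \cite{yuan}, is $\alpha^2>4(48\eps_{\mathcal I}\alpha\kappa+1)(\alpha-1)$. Here $s=2k+k^*\le d$ and
\[
\alpha=1+\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad
\eps_{\mathcal I}=\frac{2d}{q(s_2+2)}\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)+2\ \ge\ \frac{4k}q+2 .
\]
The condition implies $191\eps_{\mathcal I}\kappa(\alpha-1)<1$, and so $k>(382\,\eps_{\mathcal I}\kappa)^2k^*$. It therefore forces both $k>2^{19}\kappa^2k^*$ and $q>2^{19}\kappa^2k^*$. In particular, our requirement on $s$ is weaker than theirs. Corollary 2 of \cite{yuan} counts $O((n+\kappa)\log(1/\eps))$ gradient estimates. Each estimate costs $q+1$ queries, which gives the entry in Table~\ref{tab}.

\section{General Analysis of One Epoch}
The conflict identified in \cite{szoht,yuan} arises because an expansive operator is applied after every noisy step. We avoid it by optimizing over a small convex set for a whole epoch and thresholding once at the end.

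An epoch receives a $k^*$-sparse center $\tth$ with support $S$, a radius $r$, a width $J\in[1,k^*]$, and a number $\Gamma>0$ intended to bound $\|\nabla\F(\tth)\|$. It works on the set
\[
X=\big\{\theta:\ \|\theta-\tth\|\le2r,\ \ \|\theta_{S^c}\|_1\le2\sqrt J\,r\big\},
\]
with the regularizer $\Psi(\theta)=4\ln d\cdot\|\theta-\tth\|_{1+1/\ln d}^2$ and the parameters
\[
\eta=\frac{\nu}{2^{15}L^2},\qquad m=\lceil2^{33}\kappa^2k^*\ln d\rceil,\qquad
M=\Big\lceil\frac{2^{31}J\,\Gamma^2\ln(2d)}{\nu^2r^2}\Big\rceil .
\]
To \emph{record} a $k$-sparse point means to evaluate $\F$ there and keep the point if it is the best so far.

\begin{algorithm}[ht]
\caption{$\textsc{Epoch}(\tth,r,J,\Gamma)$}\label{alg:epoch}
\begin{algorithmic}[1]
\For{$\ell$ independent runs}
\State If $M\ge d$, set $a_j=D_{e_j}\F(\tth)$ for all $j$. Otherwise do so for $j\in S$, draw $M$ sign vectors $u_t$, and set $a_j=\frac1M\sum_{t}u_{t,j}D_{u_t}\F(\tth)$ for $j\notin S$.
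\For{$t=1,\dots,m$}
\State $\theta_t=\arg\min_{\theta\in X}\ \ip{ta+\sum_{t'<t}h_{t'}}{\theta}+\Psi(\theta)/\eta$
\State Draw a uniform $i\in[n]$ and one sign vector $u$. Set $h_t=\big(D_uf_i(\theta_t)-D_uf_i(\tth)\big)u$.
\EndFor
\State Evaluate $\F$ at $\frac1m\sum_t\theta_t$.
\EndFor
\State Let $\bar\theta$ be the best of the $\ell$ averages, and set $\hat\theta=\bar\theta$.
\While{$\hat\theta_{S^c}$ has $N>K$ nonzero entries}\Comment{pruning}
\State List the $2\lfloor N/4\rfloor$ smallest of them in decreasing order of magnitude.
\State Let $v$ equal $\hat\theta$ at odd positions of the list, $-\hat\theta$ at even positions, and $0$ elsewhere.
\State Replace $\hat\theta$ by whichever of $\hat\theta\pm v$ has the smaller value of $\F$.
\EndWhile
\State Record $\hat\theta$ and \Return $\theta^+=\mathcal H_{k^*}(\bar\theta)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:epoch}
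Under Assumptions~\ref{as:rsc} and~\ref{as:rss}, Algorithm~\ref{alg:epoch} records a $k$-sparse point $\hat\theta$ and uses
\begin{equation}\label{eq:cost}
O\Big(\ell^2\Big[(n+\kappa^2)k^*+n\min\Big\{d,\frac{J\Gamma^2}{\nu^2r^2}\Big\}\Big]\Big)
\end{equation}
queries. If $\Gamma\ge\|\nabla\F(\tth)\|$, then with probability at least $1-2^{-\ell}$ both of the following hold.
\begin{enumerate}
\item[(i)] If $\theta^*\in X$, then
\begin{equation}\label{eq:winwin}
\F(\hat\theta)-\F(\theta^*)+\frac\nu{16}\|\theta^+-\theta^*\|^2\le\frac\nu{16}\Big(\frac r2\Big)^2 .
\end{equation}
\item[(ii)] If $J=k^*$, $\|\tth-\theta^*\|\le r$ and $\|\nabla\F(\theta^*)\|_\infty\ge Lr$, then $\F(\hat\theta)\le\F(\theta^*)$.
\end{enumerate}
\end{theorem}

\begin{remark}[System error]
No gradient at $\theta^*$ appears in \eqref{eq:winwin}. A nonzero $\nabla\F(\theta^*)$ may prevent $\theta^+$ from coming within $r/2$ of $\theta^*$. When that happens, \eqref{eq:winwin} shows that $\hat\theta$ is already better than $\theta^*$.
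\end{remark}

\begin{remark}[Earlier ideas]
Multistage $\ell_1$ mirror descent for sparse recovery is due to \cite{anw}, and thresholding between stages to \cite{jkt}. Those works treat convex objectives with a sparse or nearly sparse minimizer. Sign directions in $\ell_1$ geometry appear in \cite{duchi}, and coordinate snapshots with random-direction corrections in \cite{ji}. Line 4 is the optimistic regularized leader of \cite{rakhlin}. Pruning plays the role of the randomized sparsification in \cite{ssz}. It uses the halving idea of discrepancy theory, so that the first-order term cancels however large the gradient is.
\end{remark}

\section{Algorithm Framework}
Both algorithms below can be interrupted at any time, and they output the best recorded point. We say that an algorithm \emph{reaches accuracy $\eps$ within $Q$ queries} if by then it has recorded a $k$-sparse $\theta$ with $\F(\theta)\le\F(\theta^*)+\eps$.

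\subsection{MVR-SZHT}
The basic method, mirror variance-reduced SZHT, runs epochs of full width and halves the radius each time.

\begin{algorithm}[ht]
\caption{$\textsc{MVR-SZHT}(\tth,r)$}\label{alg:basic}
\begin{algorithmic}[1]
\Loop
\State $\tth\gets\textsc{Epoch}\big(\tth,r,k^*,\widehat\Gamma(\tth,r)\big)$
\State If $\nu r^2\le\eps$, stop. Otherwise set $r\gets r/2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:basic}
Under Assumptions~\ref{as:rsc} and~\ref{as:rss}, with probability at least $1-\delta$, Algorithm~\ref{alg:basic} started at $(0,R)$ reaches accuracy $\eps$ within
\[
O\big(\ell^2\,(nd_\eps+\kappa^2k^*)\,T_\eps\big)
\]
queries. It applies $\mathcal H_{k^*}$ only $O(T_\eps)$ times.
\end{theorem}

\begin{remark}[Number of directions]
An inner step uses one component, one direction and four queries. The factors $n$ and $d$ enter through the snapshot $a$, but not through the inner steps, apart from logarithms. The gradients $\nabla f_i(\theta^*)$ may be arbitrarily large.
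\end{remark}

\subsection{Lazy-SZHT}
Algorithm~\ref{alg:basic} pays in every epoch for the possibility that $k^*$ new coordinates must be found. Since $\theta^*$ has only $k^*$ nonzero coordinates, this is wasteful. Algorithm~\ref{alg:lazy} first optimizes on the current support, and widens the search only when a gradient-norm test fails.

Let $r_t=2^{-t}R$ and $R_p=r_{p\ell}$. The routine $\textsc{Solve}(x,r,\gamma)$ of Lemma~\ref{lem:solve} is an accelerated variance-reduced method on the support of $x$.

\begin{algorithm}[ht]
\caption{\textsc{Lazy-SZHT}}\label{alg:lazy}
\begin{algorithmic}[1]
\State $x_0=0$, $p=0$
\While{$\nu R_{p+1}^2\ge\eps$}\Comment{phase $p$}
\For{$J=0$, and then $J=\min\{2^i,k^*\}$ for $i=0,\dots,\lceil\log_2k^*\rceil$}\Comment{trial $J$}
\State If $J=0$, set $x=\textsc{Solve}(x_p,2R_p,2^{-6\ell})$.
\State If $J\ge1$, set $x=x_p$, then $x\gets\textsc{Epoch}(x,r_t,J,2Lr_t)$ for $t=p\ell,\dots,(p+2)\ell-1$.
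\State Record $x$. If $\widehat\Gamma(x,R_{p+1})\le\nu R_{p+1}/2$, \emph{accept} $x$ and leave the \textbf{for} loop.
\EndFor
\State If $x$ was accepted, set $x_{p+1}=x$ and $p\gets p+1$. Otherwise leave the \textbf{while} loop.
\EndWhile
\State Run $\textsc{MVR-SZHT}(x_p,R_p)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lazy}
Under Assumptions~\ref{as:rsc} and~\ref{as:rss}, with probability at least $1-\delta$, Algorithm~\ref{alg:lazy} reaches accuracy $\eps$ within
\begin{equation}\label{eq:lazy}
O\big(k^*W\,T_\eps\big)+O\Big(\ell^4\big[\,nd_\eps+n\kappa^2k^*+(n+\kappa^2)k^*\min\{k^*,T_\eps\}\,\big]\Big)
\end{equation}
queries.
\end{theorem}

\begin{corollary}\label{cor}
Let $A=nd+n\kappa^2k^*+(n+\kappa^2)(k^*)^2$, where the term $nd$ may be omitted if $G=0$. The bound \eqref{eq:lazy} is
\[
O\big(k^*W\ln(e\nu R^2/\eps)\big)+O\big(A\log^4(n\kappa d/\delta)\big),
\]
and the second term does not depend on $\eps$.
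\end{corollary}

\begin{remark}[Comparison]
The coefficient of $\log(1/\eps)$ is smaller than that of VR-SZHT by a factor of order $\kappa^2$ when $n\ge\kappa^2$, and by at least that factor for all $n$ when the components are convex. Relative to \cite{aivr}, it has $k^*$ in place of $d$. The known-support rates $W$ are those of Katyusha and Katyusha~X \cite{katyusha,katyushax}. The new point is that they survive when the support is unknown. Charging the search cost to coordinates of $\theta^*$ is related to Zhang's analysis of orthogonal matching pursuit \cite{omp}.
\end{remark}

\section{Lower Bound}
The next theorem applies to all adaptive randomized algorithms. They may query arbitrary dense points, and they receive exact real values.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge4$, $k^*\le k\le2^{16}\kappa k^*$, $s\ge k+k^*$, $d\ge C\kappa^2s\ln d$, $G\ge0$ and $\eps>0$. Consider all instances that satisfy Assumptions~\ref{as:rsc} and~\ref{as:rss}, together with a $k^*$-sparse $\theta^*$ such that $\|\nabla\F(\theta^*)\|\le G$ and $\|\theta^*\|\le16\sqrt{\eps/\nu}$. Suppose that on each of them an algorithm makes at most $Q$ queries and, with probability at least $2/3$, returns a $k$-sparse $\theta$ with $\F(\theta)\le\F(\theta^*)+\eps$. Then
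\[
Q+1\ \ge\ \min\Big\{c\,n\min\Big\{\frac d{\ln d},\ k^*\Big(\kappa^2+\frac{G^2}{\nu\eps}\Big)\Big\},\ \ \Big(\frac d{k^*}\Big)^{k^*/32}\Big\}.
\]
This holds even if the $f_i$ differ only by linear functions.
\end{theorem}

\begin{remark}[Tightness]
The last entry of the minimum is inactive once $k^*\ge32\ln(nd)$, or once $d$ is large with the other parameters fixed. For $R=16\sqrt{\eps/\nu}$ we have $T_\eps=O(1)$. In this regime, with $s\ge2^{18}\kappa k^*$ and $k=k^*+K$, Theorems~\ref{thm:basic} and~\ref{thm:lower} show that the query complexity is $\tilde\Theta(nd_\eps)$. For general $R$, if $d\ge\kappa^2k^*$ and $n\ge\min\{k^*,\kappa^2,T_\eps\}$, then \eqref{eq:lazy} is $\tilde O(k^*WT_\eps+nd_\eps)$. This is the known-support cost plus the lower bound. Even for $G=0$, the product $n\kappa^2k^*$ can be separated from $\log(1/\eps)$ but cannot be removed.
\end{remark}

\section{Conclusion}
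Under RSC and RSS alone, ZO hard-thresholding can converge linearly with no system error and with sparsity $O(\kappa k^*)$. Not knowing the support adds a one-time cost, and the main part of that cost is necessary. Our results concern query complexity with exact values. The constants are large, the inner iterates are dense, and each inner step solves a convex program that needs no queries. We do not prove that the term $k^*WT_\eps$ is optimal, and we do not know whether the last term of \eqref{eq:lazy} is needed.

\appendix
\section{Additions for Section 2}\label{app:prelim}
The first lemma extends RSS and RSC to dense directions. Part (b) is Maurey's sampling argument, as used in Oliveira's transfer principle \cite{oliveira}.

\begin{lemma}\label{lem:transfer}
Let $x,v\in\R^d$ and $f\in\{f_1,\dots,f_n,\F\}$.
\begin{enumerate}
\item[(a)] $\|\nabla f(x+v)-\nabla f(x)\|\le L(\|v\|+\|v\|_1/\sqrt s)$. Consequently
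\[|f(x+v)-f(x)-\ip{\nabla f(x)}v|\le\tfrac L2\|v\|\big(\|v\|+\|v\|_1/\sqrt s\big).\]
\item[(b)] $\F(x+v)\ge\F(x)+\ip{\nabla\F(x)}v+\frac\nu2\|v\|^2-\frac Ls\|v\|_1^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split $v$ into blocks $v^1,v^2,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|v^{t+1}\|\le\|v^t\|_1/\sqrt s$. Add the blocks to $x$ one at a time and apply RSS to each. The second claim follows by integration.

(b) Convolution with a smooth compactly supported probability density preserves both assumptions. As the support shrinks, the smoothed function and its gradient converge pointwise. So we may assume $\F\in C^2$. At any point, the Hessian $H$ satisfies $H_{jj}\le L$, and $w^\top(H-\nu I)w\ge0$ for all $s$-sparse $w$.

For $v\ne0$, let $w$ be the average of $s$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then
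\[
0\le\E\,w^\top(H-\nu I)w\le(1-1/s)\,v^\top(H-\nu I)v+L\|v\|_1^2/s .
\]
Hence $v^\top Hv\ge\nu\|v\|^2-2L\|v\|_1^2/s$, and Taylor's formula gives (b).
\end{proof}

\begin{lemma}\label{lem:fd}
Let $\chi=2^{-16}\nu r/\sqrt d$. At radius $r$, every sign or coordinate vector $u$ satisfies $|D_uf(\theta)-\ip{\nabla f(\theta)}u|\le\chi/2$ for $f\in\{f_1,\dots,f_n,\F\}$. Moreover, \eqref{eq:norm} holds with probability at least $1-2e^{-\ell}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:transfer}(a), the error is at most $\frac{L\mu}2(d+d^{3/2}/\sqrt s)\le L\mu d^{3/2}/2=\chi/2$.

For a fixed $g$ and $N$ independent sign vectors, $Z^2=\frac1N\sum_t\ip{u_t}g^2$ lies in $[\frac12\|g\|^2,\frac32\|g\|^2]$ with probability at least $1-2e^{-N/24}$ \cite{achlioptas}. Take $g=\nabla\F(\theta)$ and $N=24\ell$. The triangle inequality gives $|\widehat\Gamma-2Z-\nu r/8|\le\chi\le\nu r/8$, and \eqref{eq:norm} follows.
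\end{proof}

\section{Proof of Theorem~\ref{thm:epoch}}
Put $\tau=\nu r^2/256$. Every $\theta\in X$ has $\|\theta-\tth\|_1\le4\sqrt{k^*}r$, so $X$ has $\ell_1$ diameter at most $8\sqrt{k^*}r$. Since $64Lk^*r^2/s\le\tau/16$, Lemma~\ref{lem:transfer}(b) gives
\begin{equation}\label{eq:almost}
\F(y)\ge\F(x)+\ip{\nabla\F(x)}{y-x}+\tfrac\nu2\|y-x\|^2-\tau/16\qquad(x,y\in X).
\end{equation}

\begin{lemma}\label{lem:inner}
If $\Gamma\ge\|\nabla\F(\tth)\|$, then $\F(\bar\theta)\le\min_X\F+\tau$ with probability at least $1-2^{-\ell}$.
\end{lemma}
\begin{proof}
Consider one run. Fix $y\in\arg\min_X\F$ and write $g=\nabla\F(\tth)$.

\emph{Snapshot.} By Lemma~\ref{lem:fd}, $a=g+e+e'$ with $\|e'\|_\infty\le\chi$. Here $e=0$ if $M\ge d$, and otherwise $e=(\frac1M\sum_t\ip{u_t}gu_t-g)_{S^c}$. The vector $\ip{u_t}gu_t$ has mean $g$, and all its entries have magnitude $|\ip{u_t}g|$. Symmetrization and the maximal inequality for Rademacher sums give, when $M<d$,
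\[
\E\|e\|_\infty\le\frac{2\sqrt{2\ln(2d)}}M\,\E\Big(\sum_t\ip{u_t}g^2\Big)^{1/2}\le\Gamma\sqrt{\frac{8\ln(2d)}M}\le\frac{\nu r}{2^{14}\sqrt J}.
\]
Since $e$ is supported on $S^c$, we obtain $\E|\ip e{\theta_t-y}|\le4\sqrt Jr\,\E\|e\|_\infty\le\tau/16$.

\emph{Corrections.} Let $w=\nabla f_i(\theta_t)-\nabla f_i(\tth)$. Lemma~\ref{lem:transfer}(a) gives $\|w\|\le3Lr$, and Lemma~\ref{lem:fd} gives $\|h_t-\ip uwu\|_\infty\le\chi$. Writing $\E_t$ for expectation given the past, we get
\begin{equation}\label{eq:h}
\E_t\|h_t\|_\infty^2\le16L^2r^2,\qquad\|\E_th_t-\nabla\F(\theta_t)+g\|_\infty\le\chi .
\end{equation}

\emph{Regret.} For $p\in(1,2]$, the function $\|\cdot\|_p^2/(2(p-1))$ is $1$-strongly convex with respect to $\|\cdot\|_p$ \cite{bcl}. For $p=1+1/\ln d$, H\"older's inequality gives $\|v\|_1^2\le8\|v\|_p^2$. So $\Psi$ is $1$-strongly convex with respect to $\|\cdot\|_1$. Also $0\le\Psi\le64k^*r^2\ln d$ on $X$.

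Let $\Phi_t(\theta)=\sum_{t'\le t}\ip{a+h_{t'}}\theta+\Psi(\theta)/\eta$. The point $\theta_t$ minimizes $\Phi_{t-1}+\ip a\cdot$ over $X$. Hence for all $\theta\in X$,
\begin{align*}
\Phi_t(\theta)&\ge\Phi_{t-1}(\theta_t)+\ip a{\theta_t}+\tfrac1{2\eta}\|\theta-\theta_t\|_1^2+\ip{h_t}\theta\\
&\ge\min_X\Phi_{t-1}+\ip{a+h_t}{\theta_t}-\tfrac\eta2\|h_t\|_\infty^2 .
\end{align*}
Minimize over $\theta$, sum over $t$, and use $\min_X\Phi_m\le\Phi_m(y)$. With \eqref{eq:h}, this gives
\[
\frac1m\,\E\sum_t\ip{a+h_t}{\theta_t-y}\le\frac{64k^*r^2\ln d}{\eta m}+8\eta L^2r^2\le\frac{2\tau}{16}.
\]

\emph{Conclusion.} The vector $a+\E_th_t-\nabla\F(\theta_t)$ equals $e$ plus a vector of $\ell_\infty$ norm at most $2\chi$, and $2\chi\cdot8\sqrt{k^*}r\le\tau/16$. Therefore $\frac1m\E\sum_t\ip{\nabla\F(\theta_t)}{\theta_t-y}\le4\tau/16$.

Applying \eqref{eq:almost} at $x=\theta_t$ gives $\frac1m\E\sum_t\F(\theta_t)\le\F(y)+5\tau/16$. Applying it at the average gives $\F(\frac1m\sum_t\theta_t)\le\frac1m\sum_t\F(\theta_t)+\tau/16$. So the nonnegative variable $\F(\frac1m\sum_t\theta_t)-\F(y)$ has mean at most $\tau/2$. By Markov's inequality it is at most $\tau$ with probability at least $1/2$. The $\ell$ runs are independent, and $\bar\theta$ is the best of them.
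\end{proof}

\begin{lemma}\label{lem:prune}
Pruning takes $O(\log d)$ rounds and ends with $\|\hat\theta\|_0\le k$ and $\F(\hat\theta)\le\F(\bar\theta)+\tau$.
\end{lemma}
\begin{proof}
Consider one round, and let $y=\hat\theta_{S^c}$. Either choice of sign doubles half of the listed entries and erases the other half. So $N$ drops to $N-\lfloor N/4\rfloor\le4N/5$. This bounds the number of rounds. Summed over all rounds, it also gives $\sum1/N\le5/K$ and $\sum1/\sqrt N\le10/\sqrt K$.

The listed entries lie in the smaller half of the nonzero entries. Hence $\|v\|_\infty\le2\|y\|_1/N$ and $\|v\|_1\le\|y\|_1/2$. The norm $\|y\|_1$ changes by an alternating sum of decreasing magnitudes, so by at most $\|v\|_\infty$. It starts at most $B=2\sqrt{k^*}r$, and thus never exceeds $\exp(10/K)B\le2B$. It follows that $\|v\|_1\le B$ and $\|v\|^2\le4B^2/N$.

For one of the two signs, the linear term $\pm\ip{\nabla\F(\hat\theta)}v$ is nonpositive. By Lemma~\ref{lem:transfer}(a), the round raises $\F$ by at most $LB^2(2/N+1/\sqrt{Ns})$. As $s\ge K$, the total increase is at most $20LB^2/K=80Lk^*r^2/K\le\tau$.
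\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Each run uses $O(nk^*+n\min\{d,M\}+m)$ queries, and pruning uses $O(n\log d)$. This gives \eqref{eq:cost}. Now assume the event of Lemma~\ref{lem:inner}.

(i) The midpoint $z$ of $\bar\theta$ and $\theta^*$ lies in $X$, so $\F(z)\ge\F(\bar\theta)-\tau$. Apply \eqref{eq:almost} at $x=z$ with $y=\bar\theta$ and with $y=\theta^*$, and add:
\[
\F(\bar\theta)+\F(\theta^*)\ge2\F(z)+\tfrac\nu4\|\bar\theta-\theta^*\|^2-\tau\ge2\F(\bar\theta)+\tfrac\nu4\|\bar\theta-\theta^*\|^2-3\tau .
\]
With Lemma~\ref{lem:prune}, we get $\F(\hat\theta)-\F(\theta^*)+\frac\nu4\|\bar\theta-\theta^*\|^2\le4\tau=\nu r^2/64$. Since $\theta^+$ is a nearest $k^*$-sparse point to $\bar\theta$, we have $\|\theta^+-\theta^*\|\le2\|\bar\theta-\theta^*\|$. This proves \eqref{eq:winwin}.

(ii) Choose $j$ with $|\partial_j\F(\theta^*)|\ge Lr$, and let $y=\theta^*-r\operatorname{sign}(\partial_j\F(\theta^*))e_j$. Since $\|\theta^*_{S^c}\|\le r$, we have $\|y_{S^c}\|_1\le\sqrt{k^*}r+r$. Also $\|y-\tth\|\le2r$, so $y\in X$. By RSS, $\F(y)\le\F(\theta^*)-Lr^2/2$. Hence $\F(\hat\theta)\le\F(y)+2\tau\le\F(\theta^*)$.
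\end{proof}

\section{Proof of Theorem~\ref{thm:basic}}\label{app:basic}
Call the algorithm \emph{done} once it has recorded a point with $\F\le\F(\theta^*)$. Queries after that moment need not be counted. There are $O(T_\eps)$ epochs. By a union bound, with probability at least $1-\delta$, the estimate \eqref{eq:norm} and the conclusions of Theorem~\ref{thm:epoch} hold in all of them.

Suppose an epoch starts with $\|\tth-\theta^*\|\le r$, as the first one does. Then $\|\theta^*_{S^c}\|_1\le\sqrt{k^*}r$, so $\theta^*\in X$. By \eqref{eq:winwin}, after the epoch either the algorithm is done or $\|\theta^+-\theta^*\|\le r/2$. So the distance bound persists until the algorithm is done. If it persists to the last epoch, then \eqref{eq:winwin} gives $\F(\hat\theta)-\F(\theta^*)\le\nu r^2/64\le\eps$.

In every counted epoch, RSS and \eqref{eq:norm} give $\widehat\Gamma\le3G+4Lr$. Moreover $\nu r^2\ge\eps/4$. Since $d_\eps\ge k^*$, the cost \eqref{eq:cost} is $O(\ell^2(nd_\eps+\kappa^2k^*))$. \qed

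\medskip
The same argument applies to any start $(\tth,r)$ with $\tth$ $k^*$-sparse, $\|\tth-\theta^*\|\le r$ and $\nu r^2\ge\eps$.

\section{Proof of Theorem~\ref{thm:lazy}}
\subsection{Optimization on a known support}
The rates in the next lemma are those of \cite{katyusha,katyushax}, and the convex case follows the scheme of \cite{mig}. We give a proof because our gradients are finite differences.

\begin{lemma}\label{lem:solve}
Let $x$ have support $S$ with $|S|\le k^*$, let $x^\circ$ minimize $\F$ on $\R^S$, and let $0<\gamma\le1/2$. There is a routine $\textsc{Solve}(x,r,\gamma)$ that uses $O(k^*W\log(\kappa/\gamma))$ queries and returns $x'\in\R^S$. If $\|x-x^\circ\|\le r$, then $\E\|x'-x^\circ\|^2\le\gamma r^2$.
\end{lemma}
\begin{proof}
We work in $\R^S$, where each $f_i$ is $L$-smooth and $\F$ is $\nu$-strongly convex. For a tolerance $\zeta$ chosen below, coordinate differences with $\mu=\zeta/(2L\sqrt{k^*})$ give an estimate $\tilde\nabla f_i$ with error at most $\zeta/3$. Each estimate costs $O(k^*)$ queries.

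\emph{One pass.} Given $y,z\in\R^S$ and $0<\alpha\le1/2$, put
\[
c=(1-\alpha)y+\alpha z,\qquad u=(1-\alpha)y+\alpha x^\circ,\qquad U=(1-\alpha)\F(y)+\alpha\F(x^\circ).
\]
We use $O(nk^*)$ queries to compute points $\bar x$ and $c^+$ such that
\begin{equation}\label{eq:pass}
\E\F(\bar x)-U\le\lambda\big(\|u-c\|^2-\E\|u-c^+\|^2\big)+2\zeta^2/\nu .
\end{equation}
Here $\lambda=4L/\sqrt n$ in general, and $\lambda=4L/n$ for convex components.

Start from $x_0=c$ and take $n$ steps, specified below, with
\[g_t=\tilde\nabla f_i(x_t)-\tilde\nabla f_i(w)+\tilde\nabla\F(w).\]
The index $i$ is fresh and uniform, and $w$ is a fixed anchor. Set $\bar x=\frac1n\sum_{t=1}^nx_t$. Write $g_t=\nabla\F(x_t)+\xi_t+e_t$, where $\|e_t\|\le\zeta$, $\E_t\xi_t=0$, and $\E_t\|\xi_t\|^2\le\E_i\|\nabla f_i(x_t)-\nabla f_i(w)\|^2$.

Let $\Delta_t=\|x_{t+1}-x_t\|$ and $V(y,x)=\F(y)-\F(x)-\ip{\nabla\F(x)}{y-x}$. Put
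\[B_t=(1-\alpha)V(y,x_t)+\alpha V(x^\circ,x_t)\ge\tfrac\nu2\|u-x_t\|^2 .\]
Smoothness gives $\F(x_{t+1})\le U-B_t+\ip{\nabla\F(x_t)}{x_{t+1}-u}+\frac L2\Delta_t^2$. For $\beta\ge4L$, we use the three inequalities
\[
\|\xi_t\|\Delta_t\le\frac{\|\xi_t\|^2}\beta+\frac\beta4\Delta_t^2,\qquad
\zeta\Delta_t\le\frac{\zeta^2}{2L}+\frac L2\Delta_t^2,\qquad
\zeta\|x_t-u\|\le\frac{\zeta^2}\nu+\frac{B_t}2
\]
to obtain
\begin{equation}\label{eq:step}
\E_t\F(x_{t+1})-U\le\E_t\Big[\ip{g_t}{x_{t+1}-u}+\frac\beta2\Delta_t^2\Big]+\frac{\E_t\|\xi_t\|^2}\beta-\frac{B_t}2+\frac{2\zeta^2}\nu .
\end{equation}

\emph{General components.} Take $w=c$, $\beta=n\lambda$, and $x_{t+1}=(\lambda c+\beta x_t-g_t)/(\lambda+\beta)$. The bracket in \eqref{eq:step} equals
\[
\tfrac\lambda2\big(\|u-c\|^2-\|u-x_{t+1}\|^2-\|x_{t+1}-c\|^2\big)+\tfrac\beta2\big(\|u-x_t\|^2-\|u-x_{t+1}\|^2\big).
\]
Also $\E_t\|\xi_t\|^2/\beta\le L^2\|x_t-c\|^2/\beta\le\frac\lambda2\|x_t-c\|^2$. Average over $t$. The terms $\|x_t-c\|^2$ telescope because $x_0=c$. Jensen's inequality then gives \eqref{eq:pass} with $c^+=(\bar x+x_n)/2$.

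\emph{Convex components.} Take $w=y$, $\beta=8L$, and $x_{t+1}=x_t-g_t/\beta$. Convexity and smoothness of the $f_i$ give $\E_t\|\xi_t\|^2\le2LV(y,x_t)\le4LB_t$, so $-B_t/2$ absorbs the variance term. The bracket equals $\frac\beta2(\|u-x_t\|^2-\|u-x_{t+1}\|^2)$. Averaging gives \eqref{eq:pass} with $c^+=x_n$.

\emph{Acceleration.} Start from $y_0=z_0$. For $t=0,\dots,T-1$, run a pass on $(y_t,z_t)$ with $\alpha_t=2/(t+4)$. Set $y_{t+1}=\bar x$ and $z_{t+1}=z_t+(c^+-c)/\alpha_t$. Then $u-c=\alpha_t(x^\circ-z_t)$ and $u-c^+=\alpha_t(x^\circ-z_{t+1})$.

Let $E_t=\E\F(y_t)-\F(x^\circ)$. Divide \eqref{eq:pass} by $\alpha_t^2$, use $(1-\alpha_t)/\alpha_t^2\le(t+3)^2/4$, and sum over $t$. Since $\E\|z_0-x^\circ\|^2\le2E_0/\nu$, we get
\[
E_T\le\frac{9+8\lambda/\nu}{(T+3)^2}E_0+\frac{2T\zeta^2}\nu\le\frac{E_0}2+\frac{2T\zeta^2}\nu
\qquad\text{for }T=\big\lceil2+4\sqrt{\lambda/\nu}\,\big\rceil .
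\]
Note that $nT=O(W)$. Beginning at $x$, run this scheme $N=\lceil\log_2(2\kappa/\gamma)\rceil$ times, restarting each time from $y_T$. The initial gap is at most $Lr^2/2$, so
\[\E\|x'-x^\circ\|^2\le2^{-N}\kappa r^2+8T\zeta^2/\nu^2 .\]
Choosing $\zeta^2=\gamma\nu^2r^2/(16T)$ completes the proof.
\end{proof}

\subsection{The total width is small}
\begin{lemma}\label{lem:amort}
Let $\rho_t>0$ satisfy $\rho_{t+1}\le\rho_t/2$, and let $A_t\subseteq\supp\theta^*$ satisfy $\|\theta^*_{A_t}\|\le\rho_t$, for all $t\ge0$. Then
\begin{enumerate}
\item[(a)] $\sum_t\|\theta^*_{A_t}\|_1^2/\rho_t^2\le4k^*$;
\item[(b)] at most $3k^*$ indices $t$ have $\|\theta^*_{A_t}\|>2\rho_{t+3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\rho_t\to0$, each coordinate lies in finitely many $A_t$. Let $B_t\subseteq A_t$ consist of the coordinates that appear for the last time at $t$. These sets are disjoint, so $\sum_t|B_t|\le k^*$. Also $A_t\subseteq\bigcup_{i\ge0}B_{t+i}$ and $\|\theta^*_{B_t}\|\le\rho_t$. Hence
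\[\|\theta^*_{A_t}\|_1/\rho_t\le\sum_{i\ge0}2^{-i}\sqrt{|B_{t+i}|},\]
and the triangle inequality for square-summable sequences gives (a).

If $B_t$, $B_{t+1}$ and $B_{t+2}$ are empty, then $\|\theta^*_{A_t}\|\le\sum_{i\ge3}\rho_{t+i}\le2\rho_{t+3}$. At most $k^*$ of the sets $B_t$ are nonempty, which gives (b).
\end{proof}

\subsection{Counting the queries}
\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
There are at most $T_\eps/\ell$ phases, and $O(dT_\eps)$ calls to randomized routines in total. By a union bound, with probability at least $1-\delta$ the following all hold.
\begin{itemize}
\item Every norm estimate satisfies \eqref{eq:norm}.
\item Every epoch with $\Gamma\ge\|\nabla\F(\tth)\|$ satisfies the conclusions of Theorem~\ref{thm:epoch}.
\item Every trial $0$ with $\|x_p-x^\circ\|\le2R_p$ ends within $R_{p+2}/2$ of $x^\circ$.
\end{itemize}
For the last item, Lemma~\ref{lem:solve} and Markov's inequality bound each failure probability by $16\cdot2^{-2\ell}\le2^{-\ell}$. We work on this event. As in Appendix~\ref{app:basic}, we follow the algorithm only until it is done. Recall that $R_p/R_{p+1}=2^\ell\ge24\kappa d$.

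\emph{Step 1: acceptance is sound.} An accepted $x$ is $k^*$-sparse and has $\|\nabla\F(x)\|\le\nu R_{p+1}/2$. If the algorithm is not done, RSC gives
\[
0>\F(\theta^*)-\F(x)\ge-\|\nabla\F(x)\|\,\|x-\theta^*\|+\tfrac\nu2\|x-\theta^*\|^2,
\]
so $\|x-\theta^*\|\le R_{p+1}$. Thus $\|x_p-\theta^*\|\le R_p$ for every $p$ reached before the algorithm is done.

Call phase $p$ \emph{regular} if $G\le LR_{p+3}$. In a regular phase, a trial that ends with $\|x-\theta^*\|\le R_{p+2}$ is accepted. Indeed, $\|\nabla\F(x)\|\le2LR_{p+2}$, and so
\[\widehat\Gamma(x,R_{p+1})\le6LR_{p+2}+\nu R_{p+1}/4\le\nu R_{p+1}/2 .\]

\emph{Step 2: most regular phases end at trial $0$.} Let $S=\supp x_p$ and $A_p=\supp\theta^*\setminus S$. Then $\|\theta^*_{A_p}\|\le R_p$. Call the phase \emph{quiet} if $\|\theta^*_{A_p}\|\le2R_{p+3}$. Apply Lemma~\ref{lem:amort}(b), with $A_p=\emptyset$ for phases not reached. It shows that at most $\min\{3k^*,T_\eps\}$ phases are not quiet.

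In a regular quiet phase, RSS gives $\|\nabla\F(\theta^*_S)\|\le3LR_{p+3}$. Strong convexity on $\R^S$ then gives $\|x^\circ-\theta^*_S\|\le3\kappa R_{p+3}$. Therefore $\|x^\circ-\theta^*\|\le5\kappa R_{p+3}\le R_{p+2}/2$, and in particular $\|x_p-x^\circ\|\le2R_p$. So trial $0$ ends within $R_{p+2}$ of $\theta^*$ and is accepted.

In any phase, trial $0$ and its test cost $O(k^*W\ell)$. Over all phases this is $O(k^*WT_\eps)$.

\emph{Step 3: the other regular phases.} By \eqref{eq:cost}, a trial with $J\ge1$ always costs
\begin{equation}\label{eq:trial}
O\big(\ell^3[(n+\kappa^2)k^*+n\kappa^2J]\big).
\end{equation}
Define
\[
\omega_t=\max\Big\{\frac{\|\theta^*_A\|_1^2}{r_t^2}:\ A\subseteq\supp\theta^*,\ \|\theta^*_A\|\le r_t\Big\}\le k^*,
\qquad J_p=\max_{p\ell\le t<(p+2)\ell}\omega_t .
\]
Lemma~\ref{lem:amort}(a), applied to maximizing sets, gives $\sum_t\omega_t\le4k^*$. Each $t$ belongs to at most two of the ranges above, so $\sum_pJ_p\le8k^*$.

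Consider a trial with $J\ge\max\{1,J_p\}$ in a regular phase. Suppose its epoch at radius $r_t$ starts from a center $\tth$ with support $S$ and $\|\tth-\theta^*\|\le r_t$. Then $\|\theta^*_{S^c}\|\le r_t$, so $\|\theta^*_{S^c}\|_1\le\sqrt Jr_t$ and $\theta^*\in X$. Also $\|\nabla\F(\tth)\|\le G+Lr_t\le2Lr_t$. By \eqref{eq:winwin}, either the algorithm is done or the next center is within $r_{t+1}$ of $\theta^*$. By induction, unless the algorithm is done, the trial ends within $R_{p+2}$ of $\theta^*$ and is accepted.

So a regular phase makes $O(\ell)$ trials, whose widths sum to $O(1+J_p)$. Summing \eqref{eq:trial} over the regular phases that are not quiet gives
\[
O\big(\ell^4(n+\kappa^2)k^*\min\{k^*,T_\eps\}+\ell^3n\kappa^2k^*\big).
\]

\emph{Step 4: irregular phases.} Suppose an irregular phase accepts $x$ and the algorithm is not done. By Step 1, $G\le\|\nabla\F(x)\|+LR_{p+1}\le LR_p$. Hence $R_{p+3}<G/L\le R_p$, which holds for at most three values of $p$. Any other irregular phase is the last phase that we count. So at most four irregular phases are counted. By \eqref{eq:trial}, their trials with $J\ge1$ cost $O(\ell^4(n+\kappa^2)k^*+\ell^3n\kappa^2k^*)$.

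\emph{Step 5: the final call.} It starts with $\|x_p-\theta^*\|\le R_p$ and $\nu R_p^2\ge\eps$. By Appendix~\ref{app:basic}, it reaches accuracy $\eps$ at a cost of $O(\ell^2(nd_\eps+\kappa^2k^*))$ per epoch. We show that only $O(\ell)$ epochs are counted.

If $\nu R_{p+1}^2<\eps$, the call stops after at most $\ell+1$ epochs. Otherwise phase $p$ accepted nothing, so it was irregular by Step 3. Then
\[\|\nabla\F(\theta^*)\|_\infty\ge G/\sqrt d\ge LR_{p+4}.\]
By Theorem~\ref{thm:epoch}(ii), the algorithm is done after the epoch at radius $R_{p+4}$, unless it stops earlier. That takes at most $4\ell+1$ epochs.

Adding the costs in Steps 2 to 5 gives \eqref{eq:lazy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The bracket in \eqref{eq:lazy} is at most $2A$. If $T_\eps\le A^2$, then $\ell=O(\log(n\kappa d/\delta))$. Otherwise $A\log^4T_\eps\le\sqrt{T_\eps}\log^4T_\eps=O(T_\eps)$, and the first term absorbs this.
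\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We hide $\theta^*$ in a noisy linear term, which can be measured only by querying a constant fraction of the components. Step 5 adapts the adaptive sensing argument of Arias-Castro, Cand\`es and Davenport \cite{acd} to a list of guesses.

Replacing $f_i(\theta)$ by $f_i(a\theta)/(\nu a^2)$ for a suitable $a>0$, we may assume $\nu=1$, $L=\kappa$ and $\eps=k^*/256$. The ratio $G^2/(\nu\eps)$ is unchanged, and the norm bound becomes $\|\theta^*\|\le\sqrt{k^*}$. We may also assume that the algorithm stops after $Q$ queries on every input, and that $Q+1\le(d/k^*)^{k^*/32}$. Note that $d/k^*\ge C$.

Put $\varrho=\sqrt{k^*}/8$. It suffices to prove $Q=\Omega(n\sigma^2d)$ in each of the two cases
\[
\text{(I)}\quad\sigma^2=\min\Big\{\frac{G^2}{4d},\frac{2^{-30}}{\ln d}\Big\},\qquad\qquad
\text{(II)}\quad\sigma^2=\frac{\kappa^2\varrho^2}{2^{12}d}.
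\]
Case (I) is omitted when $G=0$.

\paragraph{Step 1: the base function.}
Let $z\in\{0,1\}^d$ have independent entries with mean $\pi=k^*/(2d)$. Let $\xi\sim N(0,\sigma^2I_d)$ be independent of $z$, and put $\lambda=2\sigma\sqrt{\ln d}$. In case (I), $\lambda\le2^{-14}$. In case (II), $\lambda\sqrt s\le\varrho/32$. In both cases $\lambda\le1$.

Call $(z,\xi)$ \emph{good} if
\[k^*/4\le\|z\|_0\le k^*,\qquad\|\xi\|_\infty\le\lambda,\qquad\|\xi\|\le2\sigma\sqrt d .\]
The two conditions on $\xi$ hold together with probability at least $1-2/d-1/4\ge1/2$. For $k^*\ge16$, the condition on $z$ has probability at least $1/2$ by Chebyshev's inequality. For $k^*<16$, we have $\Pr(\|z\|_0=k^*)\ge(2e)^{-k^*}$. So $\Pr(\text{good})\ge3c_0$ for an absolute constant $c_0>0$.

Let $h$ be the Huber function with $h(0)=0$ whose derivative $h'(t)$ is $\kappa t/4$ clipped to $[-\lambda,\lambda]$. Define
\[
\phi(\theta)=\|\theta\|^2+\sum_jh(\theta_j),\qquad b=(2+\lambda)z+\xi,\qquad\F_0(\theta)=\phi(\theta)-\ip b\theta .
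\]
Then $\F_0$ is $2$-strongly convex and $\frac{3\kappa}4$-smooth, and $\nabla\F_0(z)=-\xi$.

\paragraph{Step 2: the objective.}
Let $\mathcal B=\{\theta:\|\theta-z\|<\varrho\}$. We take $\theta^*=z$ and $\F=\F_0+P$, where $P$ vanishes outside $\mathcal B$. We check that for good $(z,\xi)$ the function $\F$ satisfies RSC, RSS and $\|\nabla\F(z)\|\le G$, and that
\begin{equation}\label{eq:ball}
\F(\theta)>\F(z)+\eps\qquad\text{for every $k$-sparse }\theta\notin\mathcal B .
\end{equation}

\emph{Case (I).} Take $P=0$. Then RSC and RSS hold, and $\|\nabla\F(z)\|=\|\xi\|\le G$. We have
\[
\F(\theta)-\F(z)=\|\theta-z\|^2+\sum_j\big[h(\theta_j)-h(z_j)-(h'(z_j)+\xi_j)(\theta_j-z_j)\big].
\]
If $z_j=1$, the bracket is at least $-\lambda|\theta_j-z_j|\ge-\frac12(\theta_j-z_j)^2-\frac12\lambda^2$. If $z_j=0$, it equals $h(\theta_j)-\xi_j\theta_j$. This vanishes when $\theta_j=0$, and it is always at least $-2\xi_j^2/\kappa$ because $|\xi_j|\le\lambda$. So for $k$-sparse $\theta\notin\mathcal B$,
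\[
\F(\theta)-\F(z)\ge\frac{\varrho^2}2-\lambda^2\Big(\frac{k^*}2+\frac{2k}\kappa\Big)\ge\frac{k^*}{128}-\frac{k^*}{1024}>\eps .
\]

\emph{Case (II).} Let $\psi(x)=(1-\|x\|^2)_+^3$. This function is $C^2$, with $|\psi|\le1$, $\|\nabla\psi\|\le2$ and $\|\nabla^2\psi\|\le6$. With $\beta=\varrho^2/24$, put
\[
P(\theta)=\beta\,\psi\Big(\frac{\theta-z}\varrho\Big)\sin\vartheta,\qquad\vartheta=\frac{\ip\xi{\theta-z}}\beta .
\]
Then $\nabla P(z)=\xi$, so $\nabla\F(z)=0$. Moreover,
\[
\nabla^2P=\frac{\beta\sin\vartheta}{\varrho^2}\nabla^2\psi+\frac{\cos\vartheta}\varrho\big(\xi\nabla\psi^\top+\nabla\psi\,\xi^\top\big)-\frac{\psi\sin\vartheta}\beta\,\xi\xi^\top .
\]
For an $s$-sparse unit vector $v$ we have $|\ip\xi v|\le\lambda\sqrt s\le\varrho/32$. Also $\|\xi\|\le\kappa\varrho/32$. Hence, at every point,
\[
|v^\top\nabla^2P\,v|\le\frac14+\frac4{32}+\frac{24}{1024}\le1,\qquad
\|\nabla^2P\,v\|\le\frac14+\frac{2\kappa+2}{32}+\frac{24\kappa}{1024}\le\frac\kappa4 .
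\]
So $\F$ satisfies RSC with constant $1$ and RSS with constant $\kappa$. Since $s\ge k+k^*$ and $\varrho^2/2>\eps$, RSC at $z$ gives \eqref{eq:ball}.

\paragraph{Step 3: the components.}
Let $I$ be uniform on $[n]$. Let $(w_1,\dots,w_n)$ be a centered isotropic Gaussian of variance $\Sigma^2$ on the subspace $\{\sum_iw_i=0\}$ of $(\R^d)^n$. Take $I$, $w$ and $(z,\xi)$ independent, and set
\[
b_i=w_i+nb\,\mathbf 1\{i=I\},\qquad f_i(\theta)=\phi(\theta)-\ip{b_i}\theta+P(\theta).
\]
The $f_i$ average to $\F$ and differ from it by linear functions. So for good $(z,\xi)$ the instance is admissible.

The \emph{plain run} is the run of the algorithm on the functions $f_i-P$, with the same random seed. It agrees with the true run up to and including the choice of the first query point in $\mathcal B$. Let $E$ be the event that $k^*/4\le\|z\|_0\le k^*$ and that some query point or the output of the plain run lies in $\mathcal B$. By \eqref{eq:ball}, a good pair together with a successful true run implies $E$. Hence $\Pr(E)\ge2c_0$.

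\paragraph{Step 4: few queries reach component $I$.}
Given $b$ and $I$, the tuple $(b_i)$ is an isotropic Gaussian on the affine space $\{\sum_ib_i=nb\}$, and its mean does not depend on $\Sigma$. As $\Sigma\to\infty$, the total variation distance between these laws for different values of $I$ tends to zero. By dominated convergence, the joint law of $I$ and $(b_i)$ is then within $o(1)$ of a law under which they are independent.

The plain run depends only on $(b_i)$ and the seed. Put $m=\lfloor2Q/(c_0n)\rfloor$. At most $Q/(m+1)\le c_0n/2$ components receive more than $m$ queries. So for large $\Sigma$, component $I$ receives more than $m$ queries with probability at most $c_0$.

Cut the plain run off before its $(m+1)$-st query to component $I$, and let $E$ now refer to the shortened run. Then $\Pr(E)\ge c_0$. Fix $I$, $w$ and the seed so that this bound still holds. Queries to the other components now reveal nothing about $b$. What remains is a deterministic procedure that takes at most $m$ adaptive linear measurements of $b$ and lists at most $Q+1$ points.

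It suffices to show $m=\Omega(\sigma^2d)$. Since $\sigma\le1$, we may assume $m\le d$. By Gram--Schmidt and padding, we may take exactly $m$ measurements $Y_t=\ip{u_t}b$, with orthonormal $u_t$ determined by $Y_1,\dots,Y_{t-1}$. Given $z$ and the past,
\[Y_t\sim N\big((2+\lambda)\ip{u_t}z,\ \sigma^2\big).\]

\paragraph{Step 5: the measurements carry little information.}
Fix $j$ and the other entries $z_{-j}$. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of $Y=(Y_t)_{t\le m}$ for $z_j=0$ and $z_j=1$, and let $\Delta_j$ be their total variation distance. Pinsker's inequality and the chain rule give
\[
\Delta_j^2\le\frac12\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\frac9{4\sigma^2}\,\E\Big[\sum_tu_{t,j}^2\ \Big|\ z_{-j},\ z_j=0\Big].
\]
Since $\Pr(z_j=0)\ge1/2$ and $\sum_{t,j}u_{t,j}^2=m$, we get $\sum_j\E\Delta_j^2\le9m/\sigma^2$. Hence $\frac1d\sum_j\E\Delta_j\le3\sqrt{m/(\sigma^2d)}$.

The laws $\mathsf P_0$ and $\mathsf P_1$ are mixtures with a common component of weight $1-\Delta_j$. Revealing whether that component was used shows that $\mathrm I(z_j;Y\mid z_{-j})\le\mathrm H(z_j)\,\E\Delta_j$. Here $\mathrm I$ is mutual information and $\mathrm H$ is entropy. Also $d\,\mathrm H(z_j)\le d\pi\ln(e/\pi)\le k^*\ln(d/k^*)$. Because the $z_j$ are independent,
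\begin{equation}\label{eq:info}
\mathrm I(z;Y)\le\sum_j\mathrm I(z_j;Y\mid z_{-j})\le3\sqrt{\frac m{\sigma^2d}}\;k^*\ln\frac d{k^*}.
\end{equation}

\paragraph{Step 6: hitting the ball needs much information.}
Fix $x\in\R^d$ and let $A=\{j:x_j\ge1/2\}$. Suppose $\|x-z\|<\varrho$ and $k^*/4\le\|z\|_0\le k^*$. Then $A$ and $\supp z$ differ in fewer than $4\varrho^2=k^*/16$ places. So $|A|\le2k^*$ and $|A\cap\supp z|\ge t$, where $t=\lceil k^*/8\rceil$. For $C$ large, the probability of this over $z$ is at most
\[
\binom{2k^*}t\pi^t\le\Big(\frac{8ek^*}d\Big)^t\le\Big(\frac{k^*}d\Big)^{k^*/16}.
\]
If $z$ and $Y$ were independent, a union bound over the list would therefore give $E$ probability at most $(k^*/d)^{k^*/32}$. Its true probability is at least $c_0$. The data processing inequality yields
\[
\mathrm I(z;Y)\ge\frac{c_0}{32}k^*\ln\frac d{k^*}-\ln2\ge\frac{c_0}{64}k^*\ln\frac d{k^*},
\]
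again for $C$ large. Comparing with \eqref{eq:info} gives $m\ge(c_0/192)^2\sigma^2d$. Finally $Q\ge c_0nm/2=\Omega(n\sigma^2d)$. \qed

\end{document}
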